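# An Exact Criterion for Learning Unstable Linear Systems with Unknown Noise Using Residual Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which linear dynamical systems can be identified from a single trajectory when neither the stability of the system nor the law of its i.i.d. noise is known. Guarantees for least squares require a regular system, in which each explosive eigenvalue has one eigenvector up to scale. In this work, we constrain least squares to a distribution-free confidence sequence, made of the matrices whose residuals look independent. We assume only that the noise is centred, with finite and non-singular covariance. We prove that a system is identifiable if and only if no explosive eigenvalue has two linearly independent left eigenvectors along which the noise is an independent Gaussian component. We show that our estimator converges almost surely at the rate $\mathcal O(\sqrt{\ln(T)/T})$ at every identifiable system. In particular, it learns every matrix if the noise is bounded, or has independent coordinates of which at most one is Gaussian. Finally, we show that any estimator which is consistent at all identifiable systems is inconsistent at every other system.

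## 1 Introduction

Linear system identification is the problem of estimating a matrix $A\in\mathbb R^{d\times d}$ from one trajectory of $x_{t+1}=Ax_t+w_t$, where the noise $w_t$ is not observed. It is a basic model of learning from dependent data and the first step in much of data-driven control (Tsiamis et al., 2023). Unstable systems are of special interest, since they are the ones that most need a controller.

The usual estimator is ordinary least squares (OLS), which needs no knowledge of the noise law or of the spectrum of $A$. Its guarantees cover *regular* matrices, for which every eigenvalue of modulus greater than one has geometric multiplicity one (Faradonbeh et al., 2018; Sarkar & Rakhlin, 2019).

Without regularity, OLS can fail even for $A=1.1I$ in two dimensions. The state explodes along a single random line. In the perpendicular direction it behaves like a stationary process, and OLS reports a stable eigenvalue there. This leaves open whether regularity is a limitation of OLS or of the problem. Which systems can be learned by a method that, like OLS, is told nothing about the spectrum or the noise?

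In this work, we answer this question for i.i.d. noise with finite variance. We give: (a) *an exact criterion:* a system is identifiable if and only if it is regular along the Gaussian directions of its noise; (b) *an estimator:* Independence-Constrained Least Squares (IC-LS) learns every identifiable system at the rate $\mathcal O(\sqrt{\ln(T)/T})$.

The standard counterexample shows how much the criterion changes. The matrix $1.1I\in\mathbb R^{2\times2}$ is identifiable under every admissible noise law that is not Gaussian. Under Gaussian noise, the law of its trajectory is equivalent to a mixture of laws of regular systems, and no method can separate the two.

## 2 Related Work

Lai & Wei (1983) proved that OLS is strongly consistent for scalar autoregressions with arbitrary roots. Simchowitz et al. (2018) gave finite-time bounds for marginally stable systems, and Faradonbeh et al. (2018) and Sarkar & Rakhlin (2019) treated regular explosive systems. Nielsen (2008) and Phillips & Magdalinos (2013) traced the failure of OLS for irregular systems to a stationary component driven by future noise. We use the same decomposition. Phillips & Magdalinos (2013) also gave a consistent instrumental variable estimator, which uses prior knowledge of the explosive structure. Recent work has sharpened the bounds for OLS (Zhou & Tu, 2026) and has studied stable systems with non-Gaussian noise (Hu & Li, 2026; Yang & Shin, 2026). We know of no earlier characterisation of the identifiable systems when both the spectrum and the noise law are unknown.

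For stationary time series, it is classical that non-Gaussianity separates causal from non-causal representations (Lii & Rosenblatt, 1982; Cheng, 1992). Chan et al. (2006) treated multivariate processes under further conditions on the noise. Gouriéroux & Jasiak (2017) and Velasco (2022) estimated stationary, possibly non-causal models by minimising the serial dependence of the residuals, the latter with characteristic functions. These are the estimators closest to ours. Unlike in these works, our data may contain unit roots and explosive components of unknown structure, and our noise may be Gaussian in some directions and not in others.

The splitting of a law into Gaussian and non-Gaussian parts is that of non-Gaussian component analysis (Blanchard et al., 2006). Hessians of log characteristic functions are a tool from blind source separation (Yeredor, 2000). Campi & Weyer (2005) built confidence regions from tests on residuals. Our treatment of unit roots uses the small-ball method (Koltchinskii & Mendelson, 2015; Simchowitz et al., 2018). Our impossibility result combines Doob's $h$-transform (Doob, 1957) with a mixture of likelihood ratio martingales (Robbins, 1970).

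## 3 Problem Statement and Background

A learner observes $x_0,\dots,x_T\in\mathbb R^d$, where $x_0$ is a fixed vector and
$$x_{t+1}=Ax_t+w_t.\tag{1}$$

**Assumption 3.1** (Noise). The vectors $w_t$ are i.i.d. with a law $\nu$ that has mean zero and a finite, positive definite covariance matrix $\Sigma$.

A *system* is a pair $(A,\nu)$, where $A$ is any real $d\times d$ matrix and $\nu$ satisfies Assumption 3.1. The learner knows neither. We write $\mathbb P_{A,\nu}$ for the law of the infinite trajectory. An eigenvalue $\lambda$ is *explosive* if $|\lambda|>1$.

**Identifiability.** A system $(A,\nu)$ is *identifiable* if there is an event $E$ with $\mathbb P_{A,\nu}(E)=1$ and $\mathbb P_{A',\nu'}(E)=0$ for every system with $A'\ne A$. This asks only that an infinite trajectory can confirm the value $A$ against all alternatives.

**Gaussian Directions.** Let $w\sim\nu$. A non-zero $c\in\mathbb R^d$ is a *Gaussian direction* if $c^\top w$ is Gaussian and is independent of $w-\Sigma cc^\top w/(c^\top\Sigma c)$. Together with zero, these directions form a subspace $N(\nu)$ (Lemma A.1). If $\nu$ is Gaussian, then $N(\nu)=\mathbb R^d$. If $\nu$ is bounded or discrete, then $N(\nu)=\{0\}$. If $w$ has independent coordinates, then $N(\nu)$ is spanned by the Gaussian coordinates.

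**Weak Regularity.** A *Gaussian explosive eigenvector* is a non-zero $c\in N(\nu)+iN(\nu)$ with $A^\top c=\lambda c$ and $|\lambda|>1$. A system is *weakly regular* if no eigenvalue has two linearly independent Gaussian explosive eigenvectors. If the columns of $V$ span $N(\nu)^\perp$, this is the condition
$$\operatorname{rank}\,[\,\lambda I-A,\ V\,]\ge d-1\qquad\text{for all }|\lambda|>1.\tag{2}$$
Regularity is the same condition with $V=0$. Every matrix satisfies (2) when $\dim N(\nu)\le1$.

**Notation.** We extend the noise to all $t\in\mathbb Z$. We identify a square-summable sequence $b=(b_j)_{j\in\mathbb Z}$ in $\mathbb R^d$ with the function $b(z)=\sum_jb_jz^j$ on the unit circle. The finitely supported sequences form the set $\mathcal P$. We write $\langle b,w\rangle=\sum_jb_j^\top w_j$. If $\varphi_\nu$ is the characteristic function of $\nu$, then
$$\Psi_\nu(b):=\prod_j\varphi_\nu(b_j)=\mathbb E\big[e^{i\langle b,w\rangle}\big].$$

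## 4 Constrained Least Squares for Linear Systems

A $(1-\delta)$-confidence sequence for $A$ is a sequence of data-dependent sets $\Theta_T$ that all contain $A$ with probability at least $1-\delta$. Algorithm 1 turns any closed confidence sets into an estimator. When it uses the sets from Sec. 5.2, we call it IC-LS.

> **Algorithm 1: Constrained Least Squares**
>
> 1. Construct $\Theta_T$ from $x_0,\dots,x_T$.
> 2. If $\Theta_T$ is empty or $\sum_{t=0}^{T-1}x_tx_t^\top$ is singular, return $\widehat A_T=0$.
> 3. Otherwise, return $\widehat A_T=\operatorname{argmin}_{A'\in\Theta_T}\sum_{t=0}^{T-1}\|x_{t+1}-A'x_t\|^2$, breaking ties lexicographically.

For an irregular system, a wrong matrix can have a much smaller sum of squares than $A$. The confidence sets must exclude such matrices without knowing how large the true residuals should be.

## 5 Confidence Sequences from Residual Independence

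We first describe the wrong matrices that could have i.i.d. residuals. We then construct confidence sets which test for this property.

### 5.1 Filters that Preserve Independence

Write $p(z)=\det(zI-A)=\sum_jp_jz^j$ and $\operatorname{adj}(zI-A)=\sum_jR_jz^j$, so that $p_d=1$, $R_{d-1}=I$ and $R_d=0$. If $z$ is read as the forward shift, (1) says $(zI-A)x=w$. Multiplying by the adjugate gives
$$\sum_{j=0}^dp_jx_{t+j}=\sum_{j=0}^dR_jw_{t+j}.\tag{3}$$
The residuals $e_t=w_t-\Delta x_t$ of a candidate $A+\Delta$ therefore satisfy
$$\sum_{j=0}^dp_je_{t+j}=\sum_{j=0}^dQ_jw_{t+j},\qquad Q_j:=p_jI-\Delta R_j.\tag{4}$$
The state, which may be exponentially large, does not appear in (4). Define
$$Q(z)=\sum_jQ_jz^j,\qquad G(z)=Q(z)/p(z)=I-\Delta(zI-A)^{-1}.$$
Let $M(\Delta)\subseteq\mathbb R^d$ be the span of the rows of $\Delta,\Delta A,\Delta A^2,\dots$. It is invariant under $A^\top$. If the residuals were i.i.d. with law $\nu'$, then (4) would give
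$$\Psi_{\nu'}(pu)=\Psi_\nu(Q^\top u)\qquad\text{for all }u\in\mathcal P.\tag{5}$$

**Theorem 5.1** (Filters that Preserve Independence). *Let $(A,\nu)$ be a system, let $\Delta\in\mathbb R^{d\times d}$, and let $\nu'$ be a law with finite second moment and covariance $\Sigma'$. If (5) holds, then:*

*(a) $G$ has no poles on the unit circle, and $G(z)\Sigma G(z)^*=\Sigma'$ there;*

*(b) $M(\Delta)\subseteq N(\nu)$.*

The proof is in App. A. In words, independence of the residuals fixes the action of $A$ on every state that the non-Gaussian part of the noise can reach.

### 5.2 Confidence Sequences for Linear Systems

For a candidate $A'$, let $e_t=x_{t+1}-A'x_t$ for $0\le t<T$. For $b\in\mathcal P$, define
$$\Phi_T(b;A')=\frac1T\sum_{t=0}^{T-1}\exp\Big(i\sum_jb_j^\top e_{(t+j)\bmod T}\Big).$$
A single vector is treated as a sequence supported at $0$. Let $\mathcal P_{k,T}$ be the set of sequences supported in $\{0,\dots,k-1\}$ whose coordinates lie in $T^{-1}\mathbb Z\cap[-k,k]$. For $\delta\in(0,1)$, put $\ell_{k,T}=dk\ln(3T^2)+\ln(16T^4/\delta)$ and
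$$\Theta_T=\Big\{A'\ \Big|\ \big|\Phi_T(b;A')-\textstyle\prod_j\Phi_T(b_j;A')\big|\le4k\sqrt{\ell_{k,T}/T}\ \text{ for all }k\le T,\ b\in\mathcal P_{k,T}\Big\}.\tag{6}$$

**Proposition 5.2** (Residual Independence Confidence Sequence). *For every system and every $T\ge1$, $\mathbb P(A\notin\Theta_T)\le\delta/(2T^2)$. Hence $(\Theta_T)$ is a $(1-\delta)$-confidence sequence, and almost surely $A\in\Theta_T$ for all large $T$.*

The proof is in App. B. The sets depend on the data and on $\delta$ only.

## 6 Error Bounds

We give two guarantees for IC-LS, run with any fixed $\delta$. The first is a rate at each weakly regular system. The second is uniform over $A$.

### 6.1 Instance-Dependent Error Bounds

**Theorem 6.1.** *If $(A,\nu)$ is weakly regular, then almost surely*
$$\|\widehat A_T-A\|=\mathcal O\big(\sqrt{\ln(T)/T}\big).$$

*Proof sketch.* Any limit point $\Delta$ of $\widehat A_T-A$ satisfies (5), so $M(\Delta)$ consists of Gaussian directions. The residuals have bounded mean square, so $M(\Delta)$ is orthogonal to the direction of explosion. By weak regularity, $M(\Delta)$ then has no explosive modes. This makes $G$ causal, and a causal filter with $\Delta\neq0$ increases the residual variance. Least squares therefore forces $\Delta=0$. The rate follows from a linearised version of the same argument. ∎

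The full proof is in App. C. The implied constant depends on the system and the sample path. The exponent $1/2$ is minimax optimal already for stable systems with Gaussian noise (Simchowitz et al., 2018).

### 6.2 Uniform Error Bounds

**Theorem 6.2.** *If $N(\nu)=\{0\}$, then for all $a_{\max},\epsilon>0$,*
$$\lim_{T\to\infty}\ \sup_{\|A\|\le a_{\max},\ x_0\in\mathbb R^d}\ \mathbb P_{A,\nu}\big(\|\widehat A_T-A\|>\epsilon\big)=0.$$

Under such noise, one finite sample size suffices for all matrices of bounded norm, regular or not. The proof is in App. C.2.

## 7 Necessity of Weak Regularity

If weak regularity fails, the direction of explosion is random within a Gaussian eigenspace. Conditioning on this direction gives another linear system.

**Theorem 7.1** (Mixture Representation). *Suppose that $\lambda$ has two linearly independent Gaussian explosive eigenvectors. Let $\mathbb K=\mathbb R$ if $\lambda$ is real, and $\mathbb K=\mathbb C$ otherwise. There are systems $(A_s,\nu_s)$, $s\in\mathbb K$, such that:*

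*(a) the eigenvalues of $A_s$ are those of $A$, with one copy of $\lambda$ (and of $\bar\lambda$, if $\lambda$ is not real) replaced by its reciprocal;*

*(b) for every positive probability density $\pi$ on $\mathbb K$, the laws $\mathbb P_{A,\nu}$ and $\int\mathbb P_{A_s,\nu_s}\pi(s)\,ds$ are mutually absolutely continuous.*

Together with the analysis of IC-LS, this gives the exact criterion.

**Theorem 7.2** (Exact Criterion).

*(a) A system is identifiable if and only if it is weakly regular.*

*(b) Let $\widetilde A_T$ be any estimator that is consistent in probability at every weakly regular system. At every other system $(A,\nu)$, there is an $\epsilon>0$ such that $\mathbb P_{A,\nu}(\|\widetilde A_T-A\|\le\epsilon)\to0$.*

Both theorems are proved in App. D. For example, take $d=2$, $A=2I$ and standard Gaussian noise. The construction gives $A_s=2I-\frac32cc^\top$ and Gaussian noise with covariance $I-\frac34cc^\top$, where $c$ is a unit vector that depends on $s$.

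This example shows that the constant in Thm. 6.1 cannot be uniform. Suppose that an estimator were uniformly consistent over regular Gaussian systems with $\|A\|\le3$ and $I/4\preceq\Sigma\preceq I$. For fixed $T$, the law of the data is continuous in $A$ in total variation, so the estimator would also be consistent at $2I$. Since $\|A_s-2I\|=3/2$, this contradicts Thm. 7.1.

## 8 Conclusion

We showed that regularity is needed only along the Gaussian directions of the noise. The rank condition (2) characterises the identifiable systems, and one estimator learns all of them at a nearly parametric rate.

Our results have two limitations. The sets $\Theta_T$ need not be convex, and we do not claim that IC-LS is computationally efficient. In addition, our proofs use compactness, so they give no explicit constants or sample sizes. An efficient estimator whose sample complexity is polynomial in $d$ and in a measure of non-Gaussianity is a natural goal for future work.

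## A Filters that Preserve Independence

We write $\varphi=\varphi_\nu$. A characteristic function that agrees with a Gaussian one near the origin is Gaussian, because it has the same moments. We use this fact twice.

### A.1 Gaussian Directions

**Lemma A.1.** *Let $C$ be a real matrix with full column rank. The vector $g=C^\top w$ is Gaussian and independent of $\zeta=w-\Sigma C(C^\top\Sigma C)^{-1}g$ if and only if every column $c$ of $C$ satisfies*
$$\mathbb E\big[c^\top w\,e^{iv^\top w}\big]=i\,c^\top\Sigma v\,\varphi(v)\qquad\text{for all }v\in\mathbb R^d.\tag{7}$$
*In particular, $N(\nu)$ is the subspace of solutions of (7).*

*Proof.* Eq. (7) says that $\chi(v)=\varphi(v)e^{v^\top\Sigma v/2}$ has zero derivative along $c$. Every vector can be written as $Cs+v_0$ with $C^\top\Sigma v_0=0$. Thus (7) holds for all columns if and only if
$$\varphi(Cs+v_0)=e^{-s^\top C^\top\Sigma Cs/2}\varphi(v_0)$$
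for all such $s$ and $v_0$. The joint characteristic function of $(g,\zeta)$ at $(s,v)$ is $\varphi(Cs+v_0)$, with $v_0=v-C(C^\top\Sigma C)^{-1}C^\top\Sigma v$. The displayed identity therefore says that $g$ is Gaussian and independent of $\zeta$. ∎

If the coordinates of $w$ are independent, then $\ln\chi(v)=\sum_jf_j(v_j)$ near zero, with $f_j'(0)=0$. Eq. (7) forces $c_jf_j'=0$ for each $j$. Hence $N(\nu)$ is spanned by the Gaussian coordinates, as stated in Sec. 3.

### A.2 Proof of Theorem 5.1

**Second moments.** Scaling $u$ in (5) shows that $\langle pu,w''\rangle$ and $\langle Q^\top u,w\rangle$ have the same law, where the $w''_t$ are i.i.d. with law $\nu'$. The first variable therefore has mean zero, and centring $\nu'$ does not change (5). We assume that $\nu'$ is centred.

Equating variances and polarising gives
$$\sum_j\alpha_j^\top\Sigma\tilde\alpha_j=\sum_j\beta_j^\top\Sigma'\tilde\beta_j\tag{8}$$
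whenever $(\alpha,\beta)=(Q^\top u,pu)$ and $(\tilde\alpha,\tilde\beta)=(Q^\top\tilde u,p\tilde u)$. Taking $u$ and $\tilde u$ to be monomials shows that $Q\Sigma Q^*$ and $|p|^2\Sigma'$ have the same Fourier coefficients. So $G\Sigma G^*=\Sigma'$ on the circle, away from the zeros of $p$. Hence $G$ is bounded on the circle, which proves (a).

Since $G(z)\to I$ as $z\to\infty$, $\det G$ is not identically zero. It follows that $\Sigma'\succ0$ and that $G$ is invertible on the whole circle.

**Gaussianity.** Write $M=M(\Delta)$. Near the origin, define
$$H(v)=\nabla^2\ln\varphi(v)+\Sigma,\qquad H'(v)=\nabla^2\ln\varphi_{\nu'}(v)+\Sigma'.$$
Both vanish at zero. Fix a small $v\in\mathbb R^d$, and put $a=Q^\top v$ and $b=pv$. These sequences are supported in $\{0,\dots,d\}$, and $a_d=v$. Apply (5) to $v+su+\tilde s\tilde u$, take logarithms, and differentiate in $s$ and $\tilde s$ at zero. Adding (8), we obtain
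$$\sum_{j=0}^d\alpha_j^\top H(a_j)\tilde\alpha_j=\sum_{j=0}^d\beta_j^\top H'(b_j)\tilde\beta_j.\tag{9}$$

For large $|z|$, $G(z)=\sum_{l\ge0}K_lz^{-l}$, with $K_0=I$ and $K_l=-\Delta A^{l-1}$. Since $\alpha=G^\top\beta$, we have $\alpha_j=\sum_{l\ge0}K_l^\top\beta_{j+l}$. Thus (9) depends on $\beta$ only through $(\beta_j)_{j\ge0}$.

This part of $\beta$ can be any finitely supported sequence. To see this, divide $z^{n+d}$ by $p$, with quotient $h$ and a remainder of degree less than $d$. For $u=z^{-d}hy$, the sequence $\beta=pu$ agrees with $z^ny$ at all non-negative indices.

Fix $n>d$, and index blocks by $0,\dots,n$. Let $\mathbf L$ be the block upper triangular matrix with $\mathbf L_{j,j+l}=K_l^\top$. Let $\mathbf H$ and $\mathbf H'$ be block diagonal, with blocks $H(a_j)$ and $H'(b_j)$. Eq. (9) gives $\mathbf L^\top\mathbf H\mathbf L=\mathbf H'$, so
$$\mathbf H\mathbf L=\mathbf L^{-\top}\mathbf H'.$$
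The left side is block upper triangular and the right side is block lower triangular. Both are therefore block diagonal. Since $n$ is arbitrary, block row $d$ gives $H(v)K_l^\top=0$ for all $l\ge1$.

This means that $H(v)c=0$ for all $c\in M$ and all small $v$. Consequently $\varphi(c)=e^{-c^\top\Sigma c/2}$ for small $c\in M$, and $c^\top w$ is Gaussian for every $c\in M$.

**Independence.** We change coordinates so that $\Sigma=I$. This multiplies both $M$ and $N(\nu)$ by $\Sigma^{1/2}$. Let $G_j$ be the Fourier coefficients of $G$ on the circle, and put $w'_t=\sum_jG_jw_{t+j}$.

By (5), $\mathbb E[e^{i\langle b,w'\rangle}]=\Psi_{\nu'}(b)$ for all $b\in p\mathcal P$. Both sides are continuous in $b\in\ell^2$. Moreover, $p\mathcal P$ is dense in $\ell^2$, because $p$ is non-zero almost everywhere on the circle. Hence the $w'_t$ are i.i.d.

For $v\in M^\perp$, we have $G(z)v=v$. By (a), $G^*\Sigma'^{-1}G=I$ on the circle, so $v^\top\Sigma'^{-1}G(z)=v^\top$. This is an identity of rational functions. Letting $z\to\infty$ gives $\Sigma'^{-1}v=v$, and so $v^\top G(z)=v^\top$.

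Thus $G=I\oplus B$ on $M^\perp\oplus M$. In this decomposition,
$$w_t=(\zeta_t,g_t),\qquad w'_t=(\zeta_t,g'_t),$$
where $g'$ is the Gaussian process $g$ filtered by $B$. Since $B$ is invertible on the circle, $g$ and $g'$ generate the same $\sigma$-algebra $\mathcal G$, up to null sets.

The Gaussian vector $(g_0,g'_0)$ is non-degenerate. Indeed, suppose that $c^\top w'_0=\tilde c^\top w_0$ with $c,\tilde c\in M$. Then $G^*c=\tilde c$ on the circle, so $G\tilde c=\Sigma'c$ is constant. Letting $z\to\infty$ gives $G(z)\tilde c=\tilde c$, which means that $\tilde c\in M^\perp$. Hence $\tilde c=0$ and $c=0$.

Let $f$ be bounded and measurable. Because the $w_t$ are independent, $\mathbb E[f(\zeta_0)\mid\mathcal G]$ is a function of $g_0$. Because the $w'_t$ are independent, it is also a function of $g'_0$. As $(g_0,g'_0)$ has a positive density, Fubini's theorem shows that it is constant. So $\zeta_0$ is independent of $g_0$, and Lemma A.1 gives (b). ∎

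## B Validity of the Confidence Sequence

*Proof of Proposition 5.2.* The residuals of $A$ are $w_0,\dots,w_{T-1}$. Fix $k\le T$ and $b\in\mathcal P_{k,T}$, and write $\ell=\ell_{k,T}$. The mean of $\Phi_T(b;A)$ is $\Psi_\nu(b)$. Changing one $w_t$ changes its real and imaginary parts by at most $2k/T$.

By McDiarmid's inequality, each part deviates from its mean by more than $s$ with probability at most $2e^{-Ts^2/(2k^2)}$. Hence, with probability at least $1-4e^{-\ell}$,
$$|\Phi_T(b;A)-\Psi_\nu(b)|\le2k\sqrt{\ell/T}.$$
In the same way, $|\Phi_T(b_j;A)-\varphi(b_j)|\le2\sqrt{\ell/T}$ with probability at least $1-4e^{-\ell}$ for each $j$.

All factors have modulus at most one. The constraint for $b$ therefore fails with probability at most $4(k+1)e^{-\ell}\le8Te^{-\ell}$. Since $|\mathcal P_{k,T}|\le(3T^2)^{dk}$, a union bound over $b$ and $k$ gives $\delta/(2T^2)$. The remaining claims follow by summing over $T$ and from the Borel–Cantelli lemma. ∎

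## C Error Bounds

Let $\Delta_T=\widehat A_T-A$, $e_t=w_t-\Delta_Tx_t$ and $\varepsilon_T=\sqrt{\ln(T)/T}$. Sums over $t<T$ start at $t=0$. We work on the almost sure event on which:

- $A\in\Theta_T$ for all large $T$;
- $\|w_t\|=\mathcal O(\sqrt{1+|t|})$;
- for every $k$, the empirical law of the blocks $(w_t,\dots,w_{t+k-1})$ converges weakly to $\nu^{\otimes k}$, together with its second moments.

This event depends only on the noise.

Let $P_{\rm s}$, $P_{\rm u}$ and $P_{\rm e}$ be the spectral projectors of $A$ for eigenvalues inside, on and outside the unit circle. They are real polynomials in $A$. Negative powers of $A$ are taken on the range of $P_{\rm e}$. Define
$$Z=P_{\rm e}x_0+\sum_{j\ge0}A^{-j-1}P_{\rm e}w_j.$$
Solving (1) gives, for a random vector $v_0$ in the range of $P_{\rm s}$,
$$P_{\rm e}x_t=A^tZ-\sum_{j\ge0}A^{-j-1}P_{\rm e}w_{t+j},\qquad P_{\rm s}x_t=A^tv_0+\sum_{j\ge1}A^{j-1}P_{\rm s}w_{t-j}.\tag{10}$$

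### C.1 Preliminary Lemmas

**Lemma C.1.** *The following hold for large $T$, uniformly over $x_0$ and over $A$ in a bounded set.*

*(a) $\sum_{t<T}\|e_t\|^2\le\sum_{t<T}\|w_t\|^2$, $\ \sum_{t<T}\|\Delta_Tx_t\|^2=\mathcal O(T)$ and $\|\Delta_T\|=\mathcal O(1)$.*

*(b) For $A'\in\{A,\widehat A_T\}$, $\Phi_T(b;A')=\prod_j\Phi_T(b_j;A')+\mathcal O(\varepsilon_T)$, uniformly over bounded sets of sequences $b$ supported in a fixed finite set.*

*Proof.* By (3), for every $y\in\mathbb R^d$,
$$\Big(\sum_j|p_j|\Big)^2\sum_{t<T}(y^\top x_t)^2\ge\sum_{t<T-d}\Big(y^\top\sum_jR_jw_{t+j}\Big)^2.$$
After division by $T$, the quadratic form on the right converges to $\sum_jR_j\Sigma R_j^\top\succeq\Sigma$. Thus the smallest eigenvalue of $T^{-1}\sum_{t<T}x_tx_t^\top$ is eventually bounded away from zero.

Since $A\in\Theta_T$, the first inequality in (a) holds by the definition of $\widehat A_T$. The second claim follows from $\Delta_Tx_t=w_t-e_t$, and the third from the eigenvalue bound.

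For (b), note that $\Phi_T$ is invariant under shifts of $b$. After a shift, $b$ is within $\mathcal O(1/T)$ of $\mathcal P_{k,T}$ for some fixed $k$. By (a), $\Phi_T$ is Lipschitz in each $b_j$ with a bounded constant. The claim now follows from (6). ∎

**Lemma C.2** (Explosive modes).

*(a) There is a $\theta\in(0,1)$ such that $\|\Delta_TA^tZ\|=\mathcal O(T^{d+1}\theta^{T-t})$, uniformly over $0\le t<T$.*

*(b) For each fixed Gaussian explosive eigenvector $c$, almost surely $c^\top Z\ne0$.*

*Proof.* By (10) and the bound $\|A^t(I-P_{\rm e})\|=\mathcal O(t^{d-1})$, we have $\|x_t-A^tZ\|=\mathcal O(t^{d+1})$. Lemma C.1 then shows that $y_t=\Delta_TA^tZ$ is $\mathcal O(T^{d+1})$ for all $t<T$.

The sequence $y_t$ satisfies a fixed linear recursion whose characteristic roots are the explosive eigenvalues. Run backwards from time $T-1$, this recursion is exponentially stable. This proves (a).

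For (b), $c^\top Z=c^\top x_0+\sum_{j\ge0}\lambda^{-j-1}c^\top w_j$ has Gaussian real and imaginary parts. At least one of them has positive variance. ∎

**Lemma C.3** (Unit roots). *There is a $\gamma>0$ such that, almost surely, for all large $T$ and all $y\in\mathbb R^d$,*
$$\sum_{t<T}(y^\top P_{\rm u}x_t)^2\ge\gamma\|P_{\rm u}^\top y\|^2\,T^2/\ln T.$$

*Proof.* The process $P_{\rm u}x_t$ is itself a system on the range of $P_{\rm u}$, so we may assume that $P_{\rm u}=I$. Below, $\gamma_1$ and $\gamma_2$ are positive constants that depend only on the system.

For every $j\ge1$, the characteristic polynomial of $A^j$ has constant term $\pm1$, and its coefficients have $\ell^1$ norm at most $2^d$. The Cayley–Hamilton theorem gives $\|y\|^2\le4^d\sum_{k=1}^d\|(A^\top)^{jk}y\|^2$. We sum this over $j\le(L-1)/d$. Each exponent appears at most $d$ times, so for large $L$,
$$\sum_{l<L}A^l\Sigma(A^l)^\top\succeq\gamma_1LI.$$

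Take $n=\lceil C_1\ln T\rceil$ and $L=\lfloor T/((d+1)n)\rfloor$, with $C_1$ chosen below. Let $\sum_jh_jz^j$ be the characteristic polynomial of $A^L$, and put $Y_t=\sum_{j=0}^dh_jx_{t+jL}$. By Cayley–Hamilton, $Y_t$ is a fixed linear function of $w_t,\dots,w_{t+dL-1}$. The last $L$ of these have coefficients $A^{L-1},\dots,I$. Hence the covariance $\Omega$ of $Y_t$ satisfies $\Omega\succeq\gamma_1LI$.

For independent centred variables $X_j$, the Marcinkiewicz–Zygmund and Jensen inequalities give
$$\mathbb E\Big|\sum_jX_j\Big|\ge\tfrac1{2\sqrt2}\Big(\sum_j(\mathbb E|X_j|)^2\Big)^{1/2}.$$
Since $\min_{\|v\|=1}\mathbb E|v^\top w|>0$, the $L^1$ and $L^2$ norms of $y^\top Y_t$ are comparable, uniformly in $y$ and $L$. The Paley–Zygmund inequality then yields
$$\mathbb P\big((y^\top Y_t)^2\ge\gamma_2\,y^\top\Omega y\big)\ge\gamma_2.$$

For each offset $0\le o<L$, the vectors $Y_{o+k(d+1)L}$, $0\le k<n$, are i.i.d. The sets $\{Y:|y^\top Y|\ge s\}$ have a finite VC dimension $d'$. We apply the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Thm. 12.5). Their empirical frequencies are all within $\gamma_2/2$ of their probabilities, except with probability $8(n+1)^{d'}e^{-n\gamma_2^2/128}$. For large $C_1$, this is summable over offsets and over $T$.

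These $Ln$ vectors involve disjoint sets of states, all with indices less than $T$. By Borel–Cantelli and Cauchy–Schwarz, for large $T$ and all $y$,
$$\sum_{t<T}(y^\top x_t)^2\ge4^{-d}\cdot L\cdot\frac{\gamma_2n}2\cdot\gamma_2\gamma_1L\|y\|^2.$$
Finally, $L^2n$ is of order $T^2/\ln T$. ∎

### C.2 Limit Points

The next result does not assume weak regularity.

**Proposition C.4.** *Almost surely, every limit point $\Delta$ of $(\Delta_T)$ satisfies $M(\Delta)\subseteq N(\nu)$ and $M(\Delta)\perp Z$. If $\Delta\ne0$, then the complexification of $M(\Delta)$ contains a Gaussian explosive eigenvector.*

*Proof.* Take a subsequence with $\Delta_T\to\Delta$. By Lemma C.1(a), the empirical laws of the residuals are tight. Along a further subsequence, they converge weakly to a law $\nu'$ with second moment at most $\operatorname{tr}\Sigma$. In particular, its covariance satisfies $\operatorname{tr}\Sigma'\le\operatorname{tr}\Sigma$.

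Let $u\in\mathcal P$. By Lemma C.1(b), $\Phi_T(pu;\widehat A_T)\to\Psi_{\nu'}(pu)$. Let $Q^{(T)}$ be the polynomial $Q$ built from $\Delta_T$. Applying (4) at all but $\mathcal O(1)$ boundary indices gives
$$\Phi_T(pu;\widehat A_T)=\Phi_T\big((Q^{(T)})^\top u;A\big)+\mathcal O(1/T).$$
Weak convergence implies locally uniform convergence of characteristic functions. The right side therefore tends to $\Psi_\nu(Q^\top u)$. So (5) holds, and Thm. 5.1 gives $M(\Delta)\subseteq N(\nu)$.

Lemma C.2(a) gives $\Delta A^tZ=0$ for every $t$. This means that $M(\Delta)\perp Z$.

Now suppose that $A^\top$ has no explosive eigenvalue on $M(\Delta)$. Then $\Delta P_{\rm e}=0$, so $G$ has no poles outside the unit circle. By Thm. 5.1(a), it has none on the circle either. Its expansion at infinity therefore converges on the circle. Averaging $G\Sigma G^*=\Sigma'$ over the circle gives
$$\Sigma'=\Sigma+\sum_{l\ge0}\Delta A^l\Sigma(\Delta A^l)^\top.$$
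Since $\operatorname{tr}\Sigma'\le\operatorname{tr}\Sigma$, we conclude that $\Delta=0$. ∎

*Proof of Theorem 6.2.* Take any deterministic sequence of initial states and of matrices $A^{(T)}$ with $\|A^{(T)}\|\le a_{\max}$. Drive all these systems with the same noise, and let $\Delta_T=\widehat A_T-A^{(T)}$. By Lemma C.1, $\Delta_T$ is bounded.

Along any subsequence on which $A^{(T)}$ and $\Delta_T$ converge, the polynomials $p$ and $Q$ converge too. The estimates in the first two paragraphs of the last proof are locally uniform, so (5) holds for the limits. Thm. 5.1 gives $M(\Delta)\subseteq N(\nu)=\{0\}$.

Thus $\Delta_T\to0$ almost surely, and hence in probability. As the sequence was arbitrary, the theorem follows. ∎

### C.3 Proof of Theorem 6.1

A weakly regular system has finitely many Gaussian explosive eigenvectors, up to scale. By Lemma C.2(b), almost surely
$$c^\top Z\ne0\quad\text{for every Gaussian explosive eigenvector }c.\tag{11}$$
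Since $\Delta_T$ is bounded, Proposition C.4 gives $\Delta_T\to0$.

Put $\eta_T=\|\Delta_T\|$, and suppose that $\eta_T/\varepsilon_T$ is unbounded. Pass to a subsequence on which $\eta_T/\varepsilon_T\to\infty$ and $\Delta_T/\eta_T\to D$, with $\|D\|=1$. Lemma C.2(a) gives $DA^tZ=0$ for all $t\ge0$. We will show that $DP_{\rm u}=DP_{\rm e}=DP_{\rm s}=0$, which is a contradiction.

**Unit roots.** The two series in (10) are stationary, ergodic and square integrable. Together with Lemmas C.1(a) and C.2(a), this gives
$$\sum_{t<T/2}\|\Delta_TP_{\rm u}x_t\|^2=\mathcal O(T).$$
Lemma C.3 then gives $\|\Delta_TP_{\rm u}\|=\mathcal O(\varepsilon_T)$, so $DP_{\rm u}=0$.

**Linearisation.** Let $q(z)=\sum_jq_jz^j$ be the characteristic polynomial of $A$ on the range of $P_{\rm u}$, and let $m\ge0$ be its degree. The function $F(z)=q(z)(zI-A)^{-1}$ has no poles on the circle. Let $F_j$ be its Fourier coefficients, and put $\xi_t=\sum_jF_jw_{t+j}$. Expanding the resolvent on each spectral subspace shows that
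$$F_j=-q(A)A^{-j-1}P_{\rm e}\qquad\text{for }j\ge m.\tag{12}$$
By (10), and by (3) applied on the range of $P_{\rm u}$,
$$\sum_jq_jx_{t+j}=\xi_t+A^tq(A)v_0+A^tq(A)Z.\tag{13}$$

Write $\Psi=\Psi_\nu$. For $b=qu\in q\mathcal P$, define $\kappa b=F^\top D^\top u\in\ell^2$, so that $\langle\kappa b,w\rangle=\sum_lu_l^\top D\xi_l$. For $a,b\in\ell^2$, define
$$J(a,b)=\mathbb E\big[\langle a,w\rangle e^{i\langle b,w\rangle}\big],\qquad[a,b]=\sum_ja_j^\top\Sigma b_j.$$

Substitute (13) into $\Phi_T(b;\widehat A_T)$. The stable transient and the boundary indices contribute $\mathcal O(1/T)$. By Lemma C.2(a), the explosive term is at most $1/T$ at all but $\mathcal O(\ln T)$ times. Hence
$$\Phi_T(b;\widehat A_T)=\frac1T\sum_{t<T}\exp\Big(i\sum_jb_j^\top w_{t+j}-i\sum_lu_l^\top\Delta_T\xi_{t+l}\Big)+\mathcal O\Big(\frac{\ln T}T\Big).$$
Using $|e^{-is}-1+is|\le s^2/2$ and the ergodic theorem, we obtain
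$$\Phi_T(b;\widehat A_T)=\Phi_T(b;A)-i\eta_TJ(\kappa b,b)+o(\eta_T).\tag{14}$$
Here the ergodic theorem is applied to $\|\xi_t\|^2$ and to $\xi_{t+l}\exp(i\sum_jb_j^\top w_{t+j})$. The averages of the latter are Lipschitz in $b$ with bounded constants. A single null set therefore covers all $b$, and it does not depend on $D$.

Let $b,\tilde b\in q\mathcal P$ have disjoint supports. By Lemma C.1(b),
$$\Phi_T(b+\tilde b;A')-\Phi_T(b;A')\Phi_T(\tilde b;A')=o(\eta_T)$$
for both $A'=A$ and $A'=\widehat A_T$. Subtracting these two statements and using (14) gives
$$J(\kappa b+\kappa\tilde b,\,b+\tilde b)=J(\kappa b,b)\Psi(\tilde b)+\Psi(b)J(\kappa\tilde b,\tilde b).$$
Since the $w_t$ are independent and centred, $J(a,b+\tilde b)=J(a,b)\Psi(\tilde b)+\Psi(b)J(a,\tilde b)$ for every $a$. The last identity therefore reduces to
$$\Psi(b)J(\kappa b,\tilde b)+\Psi(\tilde b)J(\kappa\tilde b,b)=0.$$

Replace $b$ by $\tau b$ and differentiate at $\tau=0$. This gives $J(\kappa b,\tilde b)=-i\Psi(\tilde b)[\kappa\tilde b,b]$. Doing the same with $\tilde b$, we arrive at
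$$[\kappa b,\tilde b]=-[\kappa\tilde b,b],\qquad J(\kappa b,\tilde b)=i\Psi(\tilde b)[\kappa b,\tilde b].\tag{15}$$

We also need that the elements of $q\mathcal P$ supported in a half-line are dense in $\ell^2$ of that half-line. A sequence orthogonal to all of them solves a linear recursion whose roots have modulus one. Such a sequence is square summable only if it is zero.

**Explosive modes.** Take $b=qy$ with $y\in\mathbb R^d$, which is supported in $\{0,\dots,m\}$. Both sides of the second identity in (15) are continuous in $\tilde b\in\ell^2$. By density, the identity holds for $\tilde b=vz^j$, for every $v\in\mathbb R^d$ and $j>m$. It then states that $F_j^\top D^\top y$ satisfies (7).

So the span $M_0$ of the rows of $DF_j$, $j>m$, lies in $N(\nu)$. By (12), $M_0$ lies in the range of $P_{\rm e}^\top$ and is invariant under the inverse of $A^\top$ there. It is thus invariant under $A^\top$. It is also orthogonal to $Z$, because each $F_j$ in (12) is a polynomial in $A$.

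If $M_0$ were non-zero, its complexification would contain an eigenvector that violates (11). Hence $M_0=\{0\}$. As $q(A)$ is invertible on the range of $P_{\rm e}$, we get $DP_{\rm e}=0$.

**Stable modes.** We now have $DF_j=0$ for $j\ge m$. If $b\in q\mathcal P$ is supported in $(-\infty,0]$, then so is $\kappa b$. Take $\tilde b=zqy$, which is supported in $\{1,\dots,m+1\}$. The first identity in (15) gives $[\kappa\tilde b,b]=0$ for all such $b$.

By density, $\kappa\tilde b$ vanishes on $(-\infty,0]$. Since $y$ is arbitrary, $DF_j=0$ for $j<0$, and so $DF(z)$ is a polynomial.

The function $D(zI-A)^{-1}P_{\rm s}=DF(z)P_{\rm s}/q(z)$ can only have poles inside the circle, where $q$ has no zeros. It is therefore entire, and it vanishes at infinity. Hence it is zero, and $DP_{\rm s}=0$. ∎

## D Necessity of Weak Regularity

### D.1 Proof of Theorem 7.1

We identify $\mathbb K$ with $\mathbb R^r$, where $r\in\{1,2\}$. Let $c_1,c_2$ be linearly independent Gaussian explosive eigenvectors for $\lambda$, chosen to be real if $\lambda$ is real. If $\lambda$ is not real, then $c_1,c_2,\bar c_1,\bar c_2$ are linearly independent. In both cases, $(c_1^\top w,c_2^\top w)$ is a non-degenerate Gaussian vector in $\mathbb R^{2r}$.

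Put $Z_j=c_j^\top Z=\lim_t\lambda^{-t}c_j^\top x_t$, and let $\mathcal H_t$ be generated by $x_0,\dots,x_t$. Given $\mathcal H_t$, the pair $(Z_1,Z_2)$ has a Gaussian density $f_t$. The conditional density of $Z_1-sZ_2$ at zero is
$$\rho_t(s)=\int_{\mathbb K}f_t(sz,z)\,dz.\tag{16}$$

**The conditioned systems.** Fix $s$. Let $C$ be the real $d\times r$ matrix with $C^\top x=(c_1-sc_2)^\top x$, and let $\Lambda$ be the matrix of multiplication by $\lambda$. Then $C$ has rank $r$, its columns lie in $N(\nu)$, and $C^\top A=\Lambda C^\top$. Put
$$S=C^\top\Sigma C,\qquad\Gamma=\sum_{j\ge1}\Lambda^{-j}S(\Lambda^{-j})^\top,\qquad S'=S-S(S+\Gamma)^{-1}S.$$
These matrices are positive definite, and $S+\Gamma=\Lambda\Gamma\Lambda^\top$.

Write $n_\Gamma$ for the centred Gaussian density with covariance $\Gamma$. Since
$$\Lambda^tC^\top Z=C^\top x_t+\sum_{j\ge0}\Lambda^{-j-1}C^\top w_{t+j},$$
we have $\rho_t(s)=|\lambda|^{rt}n_\Gamma(C^\top x_t)$.

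By Lemma A.1, $w_t=\zeta_t+\Sigma CS^{-1}g_t$, where $g_t=C^\top w_t$ has density $n_S$ and is independent of $\zeta_t$. With $y=C^\top x_t$, the formula for a product of Gaussian densities gives
$$n_S(g_t)\frac{\rho_{t+1}(s)}{\rho_t(s)}=n_S(g_t)\frac{|\lambda|^r\,n_\Gamma(\Lambda y+g_t)}{n_\Gamma(y)}=n_{S'}\big(g_t+S(S+\Gamma)^{-1}\Lambda y\big).$$
Reweighting by $\rho_{t+1}/\rho_t$ thus shifts the mean of $g_t$ by a linear function of $x_t$ and changes its covariance to $S'$. It leaves $\zeta_t$ unchanged.

Define
$$A_s=A-\Sigma C(S+\Gamma)^{-1}\Lambda C^\top.$$
Let $\nu_s$ be the law of $\zeta_0+\Sigma CS^{-1}g'$, where $g'$ has density $n_{S'}$ and is independent of $\zeta_0$. This law satisfies Assumption 3.1. We have shown that the density of $\mathbb P_{A_s,\nu_s}$ with respect to $\mathbb P_{A,\nu}$ on $\mathcal H_t$ is $\rho_t(s)/\rho_0(s)$.

The matrices $A_s$ and $A$ agree on the invariant subspace $\ker C^\top$. On the quotient,
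$$C^\top A_s=\Gamma(S+\Gamma)^{-1}\Lambda C^\top=\Gamma\Lambda^{-\top}\Gamma^{-1}C^\top.$$
This proves (a).

**The mixture.** Let $\mathbb Q=\int\mathbb P_{A_s,\nu_s}\pi(s)\,ds$ and $\omega=\pi/\rho_0$. We use (16), Tonelli's theorem and the substitution $z_1=sz_2$. The density of $\mathbb Q$ on $\mathcal H_t$ is
$$\int\rho_t(s)\omega(s)\,ds=\iint f_t(z_1,z_2)\frac{\omega(z_1/z_2)}{|z_2|^r}\,dz_1dz_2=\mathbb E_{A,\nu}[W\mid\mathcal H_t],$$
where $W=\omega(Z_1/Z_2)/|Z_2|^r$. This holds for every $t$, so $d\mathbb Q=W\,d\mathbb P_{A,\nu}$ on the whole trajectory. Since $W>0$ almost surely, (b) follows. ∎

### D.2 Proof of Theorem 7.2

**Part (a).** Suppose that $(A,\nu)$ is not weakly regular. By Thm. 7.1(a), $A_s\ne A$ for every $s$. An event that is null under all systems with a different matrix is therefore null under $\mathbb Q$, and hence under $\mathbb P_{A,\nu}$. So the system is not identifiable.

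Suppose instead that $(A,\nu)$ is weakly regular, and let $E$ be the event that IC-LS converges to $A$. Thm. 6.1 gives $\mathbb P_{A,\nu}(E)=1$.

Let $(A',\nu')$ be any system with $A'\ne A$, and apply Proposition C.4 to it. On $E$, the error converges to the deterministic matrix $\Delta=A-A'\ne0$. If the complexification of $M(\Delta)$ contains no Gaussian explosive eigenvector of $(A',\nu')$, then $E$ is null. Otherwise, fix one such vector $c$. Up to a null set, $E$ implies $c^\top Z=0$, which has probability zero by Lemma C.2(b). In both cases $\mathbb P_{A',\nu'}(E)=0$.

**Part (b).** Let $\mu(A)=\prod_j\max\{1,|\lambda_j(A)|\}$, which is continuous in $A$. We claim that, at every system and for every $\tau>0$,
$$\mathbb P_{A,\nu}\big(\mu(\widetilde A_T)>\mu(A)+\tau\big)\to0.\tag{17}$$
We use induction on the number of explosive eigenvalues, counted with multiplicity. At weakly regular systems, which include those with no explosive eigenvalues, (17) follows from consistency.

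At any other system, apply Thm. 7.1. Each $A_s$ has fewer explosive eigenvalues than $A$, and $\mu(A_s)=\mu(A)/|\lambda|^r$. By the induction hypothesis and dominated convergence,
$$\mathbb Q\big(\mu(\widetilde A_T)>\mu(A)/|\lambda|^r+\tau\big)\to0.\tag{18}$$
By absolute continuity, (18) also holds under $\mathbb P_{A,\nu}$. This implies (17) and completes the induction.

Finally, choose $\tau$ with $\mu(A)/|\lambda|^r+\tau<\mu(A)$. By continuity of $\mu$, there is an $\epsilon>0$ such that $\|\widetilde A_T-A\|\le\epsilon$ implies the event in (18). Its probability under $\mathbb P_{A,\nu}$ therefore tends to zero. ∎
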